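# CONTRACTION RATES FOR GAUSSIAN WAVELET PRIORS IN ARBITRARY PERIODIC DECONVOLUTION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a maximum principle for periodic deconvolution with Gaussian multiresolution wavelet priors whose variances are a nonincreasing function of the level. We apply it to the variances $4^{-js}$. If the Fourier $\ell^1$ regularity $r_1$ of the scaling function exceeds $s$, the posterior attains the minimax risk on the hyperrectangle of order $s$, up to one constant, for every convolution operator and every noise level. For the Daubechies wavelets of order $N$ on the circle, this holds if and only if $s\le r_1$. For these wavelets, with Sobolev regularity $r_2$, the critical Sobolev smoothness of the truth for consistency under all injective convolutions is $\min\{2s-r_2,s,N\}$. For boxcar blurring of badly approximable width, the posterior diverges at a generic square integrable truth whenever $s>N/2$.

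## 1. Introduction

A linear inverse problem asks for an unknown $u$ when only a noisy version of $Gu$ is available. We work with the model

$$y=Gu+\frac1{\sqrt n}Z,\tag{1}$$

where $Z$ is white noise. A prior $\mu$ on $u$ yields a posterior $\mu_n^y$. We ask how fast it concentrates around the function $u^0$ which generated the data.

Two bases enter this question: the eigenbasis of $G^*G$, and the basis in which the prior has independent coefficients. For Gaussian priors the answer is well understood when they coincide [3, 14, 15]. Madhuresh, Vadlamani and Apte [17] asked which other bases give the same rates, with Gaussian Meyer wavelet priors as their main example. Known results for distinct bases tie the size of $G$ to a smoothness scale, or control $G$ through its worst behaviour on approximation spaces (see section 2.2).

We treat wavelet priors and all operators which have the trigonometric system as singular basis. Nothing is assumed about the singular values except boundedness. They may decay at any speed, oscillate or vanish. The tool is a positivity property of multiresolution analyses: after a change of phases, the map from the truth to the expected posterior mean has nonnegative Fourier matrix and obeys a maximum principle (Theorem 2.5).

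Let the wavelet coefficients at level $j$ be independent centred Gaussians of variance $4^{-js}$, with $s>d/2$ in dimension $d$. Let $r_1\le r_2$ be the regularity exponents of the scaling function, defined in (9). Write $u_k$ for Fourier coefficients, $\langle k\rangle=(1+|k|^2)^{1/2}$, and
$$\Theta_s=\{u:\ |u_k|\le\langle k\rangle^{-s}\text{ for all }k\}.$$
The consequences are as follows.

- If $s<r_1$, this one prior is minimax on $\Theta_s$ for every such operator and every $n$, up to a constant independent of both. This holds frequency by frequency. If $s<r_2$, its risk on Sobolev balls of order $\beta\ge0$, $\beta>2s-r_2$, is uniformly comparable to that of the diagonal prior (Theorem 3.1).
- For Daubechies wavelets of order $N$ and $d=1$, the uniform minimax property holds if and only if $s\le r_1$ (Theorem 3.4(a)).
- For the same wavelets, put $\beta_*=\min\{2s-r_2,s,N\}$ and let $\beta\ge0$. If $\beta>\beta_*$, the posterior is consistent on $H^\beta$ for every injective operator of our class. If $\beta<\beta_*$, there is an analytic blurring kernel for which it diverges at a generic truth in $H^\beta$ (Theorem 3.4(b), (c)).
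- Divergence already occurs for boxcar blurring of badly approximable width when $s>N/2$. For Haar wavelets this covers every $s>1/2$ (Theorem 3.7).

The diagonal prior is consistent at every truth in each of these injective problems, so the failures are caused by the basis alone.

Section 2 fixes the setting, discusses earlier work and proves the maximum principle. Section 3 contains the applications.

## 2. Consistency and contraction rates

### 2.1. Basic setup

The unknown is a real function in $L^2(\mathbb T^d)$, $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Put $e_k(x)=e^{2\pi ik\cdot x}$. The Sobolev space $H^\beta$ has norm $\|u\|_\beta^2=\sum_k\langle k\rangle^{2\beta}|u_k|^2$. Operators between Hilbert spaces are extended complex linearly, which preserves their norms. The order of quadratic forms is written $\preceq$, while $\le$ between sequences is entrywise.

A bounded operator $G$ from $L^2(\mathbb T^d)$ to a Hilbert space is *of convolution type* if
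$$G^*Ge_k=\rho_k^2e_k,\qquad\rho_k=\rho_{-k}\ge0.$$
Examples are convolutions with integrable kernels, the heat semigroup and Fourier subsampling. All forward operators below are of this type. We put $D=nG^*G$ and $D_k=n\rho_k^2$.

Let $\mu=\mathcal N(0,C)$, with $C$ injective and of trace class. The posterior is Gaussian [14, Proposition 3.1], with covariance
$$R=C^{1/2}(\mathrm{Id}+C^{1/2}DC^{1/2})^{-1}C^{1/2}.$$
Under $u^0$, its mean has law $\mathcal N(Ku^0,RDR)$, where $K=K_n=RD$. Direct calculation gives

$$KC=C-R,\qquad \mathrm{Id}-K=(\mathrm{Id}+CD)^{-1},\qquad RDR\preceq R.\tag{2}$$

The posterior risk at frequency $k$ is

$$\mathcal E_k(u^0)=\mathbb E_{u^0}\int|u_k-u_k^0|^2\,d\mu_n^y(u)=|(u^0-Ku^0)_k|^2+(RDR)_{kk}+R_{kk}.\tag{3}$$

Put $\mathcal E=\sum_k\mathcal E_k$. By Markov's inequality, $\mathcal E(u^0)^{1/2}$ is a contraction rate, and $\mathcal E(u^0)\to0$ implies consistency.

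We say that the posterior *diverges* at $u^0$ if, along a subsequence of $n$, the posterior mass of every bounded set tends to zero in probability. A posterior draw has mean square distance at most $2\operatorname{tr}C$ from $K_nu^0$. Hence $\sup_n\|K_nu^0\|=\infty$ implies divergence.

### 2.2. Contraction rates for non-diagonal priors

**Example 2.1.** Take two coordinates with prior variances $1$ and $M^{-2s}$ and correlation $\kappa\in(0,1/2]$. The covariance is comparable to its diagonal, uniformly in $M$. Observe the second coordinate exactly and the first not at all. For the truth $(0,M^{-\beta})$, the posterior mean of the first coordinate is $\kappa M^{s-\beta}$, which is unbounded when $\beta<s$.

Thus comparability of covariances does not control the bias. It does suffice for truths in the Cameron–Martin space $\mathbb H=\operatorname{Ran}C^{1/2}$. However, prior draws lie outside $\mathbb H$, and the class to which the prior is matched is $d/2$ derivatives rougher than $\mathbb H$.

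Earlier work deals with this by restricting $G$. The papers [1, 9] use norm equivalences such as $\|Gu\|\asymp\|u\|_{-\alpha}$, and [2] uses more general link conditions. Knapik and Salomond [13] pass from the direct to the inverse problem through a modulus of continuity on a sieve. Ray [18] allows each prior basis vector to meet finitely many singular vectors, and his bounds involve the smallest singular value met.

In [17], Ray's condition is relaxed to summability of $|(\varphi,e_k)|^2\rho_k^{-2}$ for each prior basis vector $\varphi$. Prior mass is then obtained from equivalence with a diagonal Gaussian measure. Remark 3.3 shows that such an equivalence never holds for the priors of section 3.

For irregular singular values, Johnstone and Raimondo [11] determined the minimax rates in boxcar deconvolution. Thresholding estimators based on band-limited wavelets are studied in [10]. We know of no earlier result which gives the minimax order for a non-diagonal wavelet prior uniformly over all sequences $(\rho_k)$, or which identifies the regularity needed for this.

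### 2.3. The maximum principle

**Assumption 2.2.** The scaling function $\phi\in L^1\cap L^2(\mathbb R^d)$ is real. Its transform $\hat\phi(\xi)=\int\phi(x)e^{-2\pi i\xi\cdot x}dx$ satisfies $\hat\phi(0)=1$ and, for every $\xi$,
$$\sum_{m\in\mathbb Z^d}|\hat\phi(\xi+m)|^2=1,\qquad\hat\phi(2\xi)=m_0(\xi)\hat\phi(\xi),$$
where $m_0$ is $\mathbb Z^d$-periodic.

This covers the Meyer, Battle–Lemarié and Daubechies families [6] and their tensor products. Let $V_0\subset V_1\subset\cdots$ be the periodized multiresolution spaces. Let $P_j$ be the orthogonal projection onto $V_j$, with $P_{-1}=0$. Summation over the $2^{jd}$ translates which span $V_j$ gives
$$(P_je_l,e_k)=\hat\phi(k/2^j)\overline{\hat\phi(l/2^j)}\,1\{k\equiv l\bmod2^j\}.$$
Since $\hat\phi$ vanishes on $\mathbb Z^d\setminus\{0\}$, the space $V_0$ consists of the constants.

**Assumption 2.3.** The coefficients of the prior in orthonormal bases of the spaces $V_j\ominus V_{j-1}$, $j\ge0$, are independent $\mathcal N(0,\lambda_j)$ variables. Here $\lambda_0\ge\lambda_1\ge\cdots>0$ and $\sum_j2^{jd}\lambda_j<\infty$.

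Put $c_j=\lambda_j-\lambda_{j+1}\ge0$ and $w_j=\lambda_{j+1}^{-1}-\lambda_j^{-1}\ge0$. Summation by parts gives

$$C=\sum_{j\ge0}c_jP_j,\qquad\|u\|_{\mathbb H}^2=\lambda_0^{-1}\|u\|^2+\sum_{j\ge0}w_j\|u-P_ju\|^2.\tag{4}$$

We write $\Phi_j(k)=|\hat\phi(k/2^j)|$ and $\gamma_k=\|e_k\|_{\mathbb H}^2\in(0,\infty]$.

**Claim 2.4.** *There are numbers $\omega_k$ of modulus one, with $\omega_{-k}=\overline{\omega_k}$, such that in the basis $(\omega_ke_k)$ all the projections have the matrices*

$$P_j(k,l)=\Phi_j(k)\Phi_j(l)\,1\{k\equiv l\bmod2^j\}.\tag{5}$$

*Proof.* Let $\operatorname{ph}z=z/|z|$, with $\operatorname{ph}0=1$. For $J$ so large that $\hat\phi(k/2^J)\ne0$, set
$$\omega_k=\operatorname{ph}\hat\phi(k/2^J)\prod_{i=1}^J\operatorname{ph}m_0(k/2^i).$$
The refinement equation shows that this does not depend on $J$, and that for every $j$
$$\hat\phi(k/2^j)=\Phi_j(k)\,\omega_k\prod_{i=1}^j\overline{\operatorname{ph}m_0(k/2^i)}.$$
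The last product depends only on $k$ modulo $2^j$, so it cancels in the matrix of $P_j$. The symmetry of $\omega$ holds because $\phi$ is real. $\square$

From now on $e_k$ denotes the rotated basis. This changes neither $D$ nor the moduli $|u_k|$, and real even sequences still represent real functions. By (5), the nonnegative *class vectors* $\Phi_j1\{\cdot\equiv k\bmod2^j\}$ form an orthonormal basis of $V_j$.

Call a sequence $h$ with values in $[0,\infty]$ *excessive* if it is an increasing limit of sequences $Cg$ with $g\ge0$ finitely supported. In particular, $Cg$ is excessive for every $g\ge0$.

**Theorem 2.5** (Maximum principle). *Let Assumptions 2.2 and 2.3 hold.*

*(i) For every $G$ and $n$, the matrices $R$ and $K$ have nonnegative entries, and $Kh\le h$ for every excessive $h$.*

*(ii) If $h$ is finite and excessive and $|u^0_k|\le h_k$ for all $k$, then*

$$\frac1{\gamma_k+D_k}\le\mathcal E_k(u^0)\le\frac{4h_k^2}{(1+D_k/\gamma_k)^2}+\frac2{C_{kk}^{-1}+D_k},\tag{6}$$

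*where $C_{kk}^{-1}=1/C_{kk}$. If also $h\in\ell^2$ and $G$ is injective, then $\mathcal E(u^0)\to0$.*

*(iii) Every even nonnegative $a\in\ell^2$ has a least excessive majorant $a^*$. It is the increasing limit of $(a1_F)^*$ over finite symmetric sets $F$. Taking suprema over all $G$, all $n$ and all truths with $|u^0_l|\le a_l$ for every $l$, we have*
$$\sup|(Ku^0)_k|=a_k^*,\qquad\sup\|Ku^0\|=\|a^*\|_{\ell^2}.$$

**Remark 2.6.** Gaussian laws whose precision has nonpositive off-diagonal entries are classical [12]. So are least excessive majorants and the potential theory of sums of nested conditional expectations; see [7]. What is specific here is that Claim 2.4 places every multiresolution prior in this setting, in a basis which diagonalizes all convolutions.

*Proof of Theorem 2.5.* (i) Put

$$Q_J=\lambda_J^{-1}\mathrm{Id}-\sum_{j<J}w_jP_j.\tag{7}$$

This operator equals $1/\lambda_{\min(j,J)}$ on $V_j\ominus V_{j-1}$. Hence $Q_J^{-1}\to C$ and $R_J:=(Q_J+D)^{-1}\to R$ in norm.

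Write $Q_J+D=t\,\mathrm{Id}-B$, with $t=\lambda_J^{-1}+\|D\|$. By (5), $B$ has nonnegative entries. Also $0\preceq B\preceq(t-\lambda_0^{-1})\mathrm{Id}$. Thus $R_J=\sum_{i\ge0}t^{-i-1}B^i$ has nonnegative entries, and so do $R$ and $K$. For finitely supported $g\ge0$, (2) gives
$$K(Cg)=Cg-Rg\le Cg.$$
Monotone convergence extends this to all excessive sequences.

(ii) The Cauchy–Schwarz inequality gives $(R_J)_{kk}(Q_J+D)_{kk}\ge1$, and $(Q_J)_{kk}\le\gamma_k$. In the other direction, $R_J\preceq(Q_J+D_ke_ke_k^*)^{-1}$. The rank one inversion formula and the limit $J\to\infty$ yield

$$\frac1{\gamma_k+D_k}\le R_{kk}\le\frac1{C_{kk}^{-1}+D_k},\qquad\frac1{1+D_kC_{kk}}\le1-K_{kk}\le\frac1{1+D_k/\gamma_k}.\tag{8}$$

By (i), $\sum_{l\ne k}K_{kl}h_l\le(1-K_{kk})h_k$. Therefore
$$|(u^0-Ku^0)_k|\le2(1-K_{kk})h_k,$$
and (6) follows from (2), (3) and (8).

Now let $G$ be injective and $h\in\ell^2$. The vector $Gu^0$ is orthogonal to $\ker GCG^*=\ker G^*$, so
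$$G(u^0-K_nu^0)=(\mathrm{Id}+nGCG^*)^{-1}Gu^0\longrightarrow0.$$
Each coordinate of the bias thus tends to zero, and it is bounded by $2h_k$. Likewise $R_{kk}\to0$ and $R_{kk}\le C_{kk}$. Dominated convergence gives $\mathcal E(u^0)\to0$.

(iii) Minimize $\frac12(Cg,g)-(a,g)$ over $g\ge0$ supported in $F$. The minimizer is unique, hence even. The optimality conditions say that $h^F=Cg$ majorizes $a1_F$ and equals $a$ on $S=\{g>0\}$.

For $D=t1_S$ we have $K=C1_S(C_{SS}+t^{-1})^{-1}1_S$. Hence $Ka\to h^F$ in $\ell^2$ as $t\to\infty$. If $h\ge a1_F$ is excessive, then $Ka\le Kh\le h$, and so $h^F\le h$. Thus $h^F=(a1_F)^*$.

It follows that $h^F$ increases with $F$ and that its limit is the least excessive majorant of $a$. In the two identities, the upper bounds follow from (i). The choices $u^0=a$ and $D=t1_S$ give the lower bounds. $\square$

## 3. Examples: wavelet priors

Throughout this section $\lambda_j=4^{-js}$ with $s>d/2$, so that $c_j\asymp4^{-js}$ and $w_j\asymp4^{js}$. Implied constants may depend on $\phi$ and on the smoothness exponents. Except in section 3.3, where the operator is fixed, they do not depend on $G$. They never depend on $n$.

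For $q=1,2$ define

$$r_q=\sup\Big\{t\in\mathbb R:\ \sup_\xi\sum_m\langle\xi+m\rangle^{qt}|\hat\phi(\xi+m)|^q<\infty\Big\}.\tag{9}$$

Then $r_2-d/2\le r_1\le r_2$. Both exponents are infinite for Meyer wavelets.

The minimax risk over a hyperrectangle is known [8]:

$$\inf_{\hat u}\sup_{u^0\in\Theta_s}\mathbb E\|\hat u-u^0\|^2\asymp\sum_k\frac1{\langle k\rangle^{2s}+n\rho_k^2}.\tag{10}$$

Indeed, coordinatewise shrinkage gives the upper bound. For the lower bound, give the coefficients $(\langle k\rangle^{2s}+D_k)^{-1/2}$ independent signs, one for each pair $\{k,-k\}$. Changing one sign costs Kullback–Leibler divergence at most $4$. So every estimator has Bayes risk at frequency $k$ at least a constant times the $k$th term of (10).

We call the prior *universally minimax* if $\sup_{\Theta_s}\mathcal E$ is bounded by one constant times (10), for all $G$ and $n$.

### 3.1. Regular wavelets

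Put $\theta_k=(1+n\rho_k^2\langle k\rangle^{-2s})^{-1}$.

**Theorem 3.1.** *Let $\phi$ satisfy Assumption 2.2, in any dimension. The following hold uniformly in $G$ and $n$.*

*(a) If $s<r_1$, the prior is universally minimax. More precisely, for all $k$ and all $u^0\in\Theta_s$,*
$$\mathcal E_k(u^0)\asymp\frac1{\langle k\rangle^{2s}+n\rho_k^2}.$$

*(b) If $s<r_2$, $\beta\ge0$ and $\beta>2s-r_2$, then*

$$\sup_{\|u^0\|_\beta\le1}\mathcal E(u^0)\asymp\sup_k\theta_k^2\langle k\rangle^{-2\beta}+\sum_k\theta_k\langle k\rangle^{-2s}.\tag{11}$$

The right side of (11) is the order of the risk of the diagonal prior with variances $\langle k\rangle^{-2s}$. Put $b=\min\{\beta,s-d/2\}$. The rate is then $n^{-b/(2\alpha+2s)}$ when $\rho_k\asymp\langle k\rangle^{-\alpha}$, and $(\log n)^{-b/p}$ when $\rho_k\asymp e^{-c|k|^p}$.

**Claim 3.2.** *We always have $C_{kk}\gtrsim\langle k\rangle^{-2s}$. For $0<t<r_2$,*

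$$\sum_j4^{-jt}\|P_jg\|^2\lesssim\|g\|_{-t}^2,\qquad1-|\hat\phi(\xi)|^2\lesssim|\xi|^{2t}.\tag{12}$$

*If $s<r_2$, then $C_{kk}^{-1}\asymp\gamma_k\asymp\langle k\rangle^{2s}$.*

*Proof.* Choose $\varepsilon_0\le1/2$ such that $|\hat\phi|\ge1/2$ on $\{|\xi|\le\varepsilon_0\}$. The first assertion follows from (4) by keeping only the least $j$ with $|k|\le\varepsilon_02^j$.

Take $t<t'<r_2$. The Cauchy–Schwarz inequality on each residue class gives
$$\|P_jg\|^2\lesssim\sum_l\langle l/2^j\rangle^{-2t'}|g_l|^2.$$
Since $\sum_j4^{-jt}\langle l/2^j\rangle^{-2t'}\lesssim\langle l\rangle^{-2t}$, the first part of (12) follows.

For $0<|\xi|\le\varepsilon_0$, choose $j\ge0$ with $\varepsilon_0/2<2^j|\xi|\le\varepsilon_0$. Refinement and periodicity give
$$|\hat\phi(2^j\xi+2^jm)|=\frac{|\hat\phi(2^j\xi)|}{|\hat\phi(\xi)|}\,|\hat\phi(\xi+m)|\ge\tfrac12|\hat\phi(\xi+m)|.$$
Squaring and summing over $m\ne0$ gives $1-|\hat\phi(\xi)|^2\lesssim4^{-jt}$, which is the second part.

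Let $s<t<r_2$. The first part of (12), with exponent $s$, gives $C_{kk}\lesssim\langle k\rangle^{-2s}$. The second part and (4) give
$$\gamma_k\lesssim1+\sum_j4^{js}\min\{1,|k/2^j|^{2t}\}\lesssim\langle k\rangle^{2s}.$$
Finally, $\gamma_kC_{kk}\ge1$. $\square$

*Proof of Theorem 3.1.* Put

$$g_k=\langle k\rangle^{2s}|u^0_k|,\qquad h=Cg.\tag{13}$$

Then $h$ is excessive and $h_k\ge C_{kk}g_k\gtrsim|u^0_k|$. By (6) and Claim 3.2,

$$\theta_k\langle k\rangle^{-2s}\lesssim\mathcal E_k(u^0)\lesssim\theta_k^2h_k^2+\theta_k\langle k\rangle^{-2s}.\tag{14}$$

It remains to estimate $h$, which does not involve $G$ or $n$.

(a) Take $s<t<r_1$. Since $g_l\le\langle l\rangle^s\le2^{js}\langle l/2^j\rangle^s$, definition (9) gives $\sum_{l\equiv k\bmod 2^j}\Phi_j(l)g_l\lesssim2^{js}$. Hence

$$h_k\lesssim\sum_j2^{-js}\Phi_j(k)\lesssim\sum_j2^{-js}\langle k/2^j\rangle^{-t}\lesssim\langle k\rangle^{-s}.\tag{15}$$

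Together with (14), this proves (a).

(b) First let $0<\beta\le s$. Both $\beta$ and $2s-\beta$ lie in $(0,r_2)$. For finitely supported $f$ and $g$, the Cauchy–Schwarz inequality and (12) give
$$|(Cg,f)|\le\sum_j4^{-js}\|P_jg\|\|P_jf\|\lesssim\|g\|_{\beta-2s}\|f\|_{-\beta}.$$
Monotone convergence then gives $\|h\|_\beta\lesssim\|u^0\|_\beta$. For $\beta=0$ the same conclusion follows from

$$\|Cg\|^2\le\sum_j4^{-2js}\|P_jg\|^2\lesssim\|g\|_{-t}^2\qquad(0<t\le2s,\ t<r_2),\tag{16}$$

with $t=2s$. Summing (14) proves the upper bound for $\beta\le s$. For $\beta>s$, use the case $\beta=s$, in which the sum in (11) dominates the supremum.

For the lower bound, (14) supplies the sum. The norm of $\mathrm{Id}-K$ from $H^\beta$ to $L^2$ is at least $(1-K_{kk})\langle k\rangle^{-\beta}$, and (8) supplies the supremum. $\square$

**Remark 3.3.** The theorem cannot be obtained by a change of measure. Equations (4) and (5) show that

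$$C_{2k,2l}=4^{-s}C_{kl}\qquad(k,l\ne0).\tag{17}$$

By continuity, $0<\Phi_j(k)<1$ for some $j,k$. Then $C_{kl}>0$ for some nonzero $l\ne k$. The correlation between the frequencies $2^vk$ and $2^vl$ is therefore a positive constant independent of $v$. By the Feldman–Hájek theorem [16], a Gaussian measure is singular to every diagonal one unless these correlations are square summable. So the prior is singular to every stationary Gaussian prior, also for Meyer wavelets.

### 3.2. Daubechies wavelets

Now let $d=1$, and let $\phi$ be a Daubechies scaling function of order $N\ge1$. The case $N=1$ is Haar. By [6, Chapter 6],
$$|m_0(\xi)|=|\cos\pi\xi|^NL(\xi),\qquad L(\xi)^2=\sum_{i<N}\binom{N-1+i}{i}\sin^{2i}\pi\xi.$$
Consequently

$$|\hat\phi(\xi)|=\Big|\frac{\sin\pi\xi}{\pi\xi}\Big|^N\Lambda(\xi),\qquad\Lambda(\xi)=\prod_{i\ge1}L(\xi/2^i)\ge1,\tag{18}$$

with $\Lambda$ locally bounded. Since $1-|m_0(\xi)|^2=|m_0(\xi+\frac12)|^2\lesssim|\xi|^{2N}$, we also have

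$$1-|\hat\phi(\xi)|^2\lesssim|\xi|^{2N}.\tag{19}$$

**Theorem 3.4.** *Let $s>1/2$, $\beta\ge0$ and $\beta_*=\min\{2s-r_2,s,N\}$.*

*(a) The prior is universally minimax if and only if $s\le r_1$. If $r_1<s<N$, there are an injective convolution $G$ and a truth in $\Theta_s$ at which the posterior diverges.*

*(b) If $\beta>\beta_*$, the posterior is consistent at every $u^0\in H^\beta$, for every injective $G$ of convolution type.*

*(c) If $\beta<\beta_*$, there is an injective convolution $G$ for which the posterior diverges on a residual subset of $H^\beta$.*

*The kernels in (a) and (c) can be taken to be positive analytic probability densities.*

We first describe the exponents. The transfer operator method used for this is standard in wavelet theory; see [5].

**Claim 3.5.** *Let $q\in\{1,2\}$. Uniformly in $\xi$ and $J\ge0$,*

$$\sum_{m:\,|\xi+m|\le2^J}\Lambda(\xi+m)^q\asymp2^{Jq(N-r_q)}.\tag{20}$$

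*We have $r_q\le N-1/q$, and the series in (9) diverges at $\xi=1/2$ when $t>r_q$. For some $\nu>0$,*

$$|\hat\phi(\xi)|\lesssim\langle\xi\rangle^{-r_1-\nu}.\tag{21}$$

*In particular $r_2>r_1$. Also $r_2=\sup\{t:\phi\in H^t(\mathbb R)\}$.*

*Proof.* The function $L^q$ is smooth, positive and periodic. Ruelle's Perron–Frobenius theorem for the doubling map [4] gives $\eta>0$ and a positive continuous periodic $\chi$ with
$$(L^q\chi)(\xi)+(L^q\chi)(\xi+\tfrac12)=\eta\,\chi(2\xi).$$
The function $\varpi(\xi)=(L^q\chi)(\xi)/(\eta\chi(2\xi))$ is positive and continuous, and $\varpi(\xi)+\varpi(\xi+\frac12)=1$. Hence $\varpi\le2^{-\nu}$ for some $\nu>0$. Telescoping gives

$$\Lambda(\xi)^q\asymp\eta^J\prod_{i=1}^J\varpi(\xi/2^i)\qquad(|\xi|\le2^J).\tag{22}$$

The product at $\xi+m$ sums to one as $m$ runs through a complete residue system modulo $2^J$. So the sum in (20) has order $\eta^J$, and $\Lambda\ge1$ forces $\eta\ge2$.

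By (18), $|\hat\phi(\xi+m)|\lesssim\langle\xi+m\rangle^{-N}\Lambda(\xi+m)$, and the reverse inequality holds for $1/4\le\xi\le1/2$. Thus the series in (9) is uniformly bounded for $t<N-q^{-1}\log_2\eta$, and it diverges on $[1/4,1/2]$ for $t>N-q^{-1}\log_2\eta$. This identifies $r_q$, and integration in $\xi$ identifies $r_2$ with the Sobolev exponent.

Finally, (22) with $q=1$ gives (21). Inserting (21) in (9) gives $r_2\ge r_1+\nu/2$. $\square$

For example, $r_1=0$ and $r_2=1/2$ when $N=1$, and $r_2=1$ when $N=2$. The Sobolev exponent is positive for every $N$ and tends to infinity with $N$ [6, Chapter 7].

The next claim reduces divergence to a finite computation. Let $X$ be the space of real functions with norm $\|u\|_X=\|(\langle k\rangle^\beta u_k)\|_{\ell^p}$. We allow either $p=2$, so that $X=H^\beta$, or $p=\infty$ and $\beta=s$, so that the unit ball is $\Theta_s$.

**Claim 3.6.** *Suppose that*

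$$\frac{\|Cg\|}{\|1_SCg\|_X}\tag{23}$$

*is unbounded over finite symmetric sets $S$ of odd integers and nonzero real even $g$ supported in $S$. Then there is an injective convolution with a positive analytic probability density for which the posterior diverges on a residual subset of $X$.*

*Proof.* Let $\mathcal B_v$ be the set of odd multiples of $2^v$. If $k\in\mathcal B_v$, then $\Phi_j(k)=0$ for $j\le v$. For $j>v$, the class of $k$ modulo $2^j$ lies in $\mathcal B_v$. Hence $C$ is block diagonal along these sets, and by (17) its block on $\mathcal B_v$ is $4^{-vs}$ times its block on $\mathcal B_0$.

For each $v$, choose $S$ and $g$ for which (23) exceeds $v2^{v\beta}$. As in the proof of Theorem 2.5(iii), the choice $D=t1_S$ gives $K(1_SCg)\to Cg$ as $t\to\infty$. By (2), $K$ is norm continuous in $D$. We may therefore take $t$ large and then $t'>0$ small, so that the sequence
$$D_k^{(v)}=t1_S(k)+t'e^{-2^{v+2}|k|},\qquad k\in\mathcal B_0,$$
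gives $\|K\|_{X\to L^2}>v2^{v\beta}$ on $\mathcal B_0$.

Set $\rho_0=1$ and $\rho_{2^vk}^2=4^{vs}D_k^{(v)}/n_v$ for odd $k$. Choose increasing integers $n_v$ so large that $\rho_k\le e^{-2|k|}$ for all $k$. Then $\sum_k\rho_ke^{2\pi ikx}$ is a positive analytic probability density, and convolution with it is injective.

At $n=n_v$, the block of $K_n$ on $\mathcal B_v$ is a copy of the operator just constructed. Dilation by $2^v$ preserves the $L^2$ norm and multiplies the $X$ norm by at most $2^{v\beta}$. Hence $\|K_{n_v}\|_{X\to L^2}>v$. By the Banach–Steinhaus theorem, $\sup_v\|K_{n_v}u^0\|=\infty$ on a residual set. $\square$

*Proof of Theorem 3.4.*

*Step 1: consistency.* If $\beta>\beta_*$, then $\beta>2s-r_2$, or $\beta>N$, or $s<\beta\le N$.

In the first case we may decrease $\beta$ so that $\beta<2s$. Then (16), with $t=2s-\beta$, shows that the majorant (13) belongs to $\ell^2$. Theorem 2.5(ii) applies.

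In the second case $|u^0_k|\lesssim\langle k\rangle^{-N}$. The unit vector $f^{(v)}=\Phi_{v+1}1_{\mathcal B_v}$ lies in $V_{v+1}\ominus V_v$, so it is a nonnegative eigenvector of $C$. So is $e_0$. Hence
$$h=e_0+\sum_{v\ge0}2^{-vN}f^{(v)}$$
is excessive and square summable. By (18), $f^{(v)}_k\gtrsim(2^v/|k|)^N$ on $\mathcal B_v$. Thus $h_k\gtrsim\langle k\rangle^{-N}$, and Theorem 2.5(ii) applies again.

In the third case (4) and (19) give $\gamma_k\lesssim\langle k\rangle^{2s}$. Write $Q_J=\Delta-B$, where $\Delta$ is its diagonal part. Since $B$ has nonnegative entries and $Q_J\succeq0$,
$$|(Bu,u)|\le(B|u|,|u|)\le(\Delta u,u).$$
Letting $J\to\infty$ gives $\|u\|_{\mathbb H}^2\le2\sum_k\gamma_k|u_k|^2$. Hence $u^0=C^{1/2}x$ for some $x\in L^2$. The bias is $C^{1/2}(\mathrm{Id}+nC^{1/2}G^*GC^{1/2})^{-1}x$, which tends to zero by injectivity. By (8), $\operatorname{tr}R\to0$ as well. This proves (b).

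*Step 2: test sets.* For $I\ge0$ and $J\ge I+2$, put
$$T_I=\{l\text{ odd}:2^I\le|l|<2^{I+1}\},\qquad l^+=l+2^J\operatorname{sgn}l,\qquad S=\{l^+:l\in T_I\}.$$
Let $\varepsilon=2^{-N(J-I)}$. Since $l^+\equiv l\bmod2^J$, refinement and (18) give, for all $j\le J$,
$$\Phi_j(l^+)=\kappa_l\Phi_j(l),\qquad\kappa_l=\Phi_J(l^+)/\Phi_J(l)\asymp\varepsilon.$$
Distinct elements of $S$ are incongruent modulo $2^{J+1}$. Therefore, for $l,m\in T_I$,
$$0\le C_{l^+m^+}\lesssim\varepsilon^2C_{lm}+4^{-Js}1\{l=m\},\qquad C_{1,l^+}\gtrsim\varepsilon\,\Phi_1(l).$$
The second bound uses only the term $j=1$ of (4).

Let $q$ be the exponent conjugate to $p$. Let $A_I$ be the norm of the matrix $(C_{lm})_{l,m\in T_I}$ on $\ell^p$, and put $B_I=\|\Phi_11_{T_I}\|_{\ell^q}$. Take $g_{l^+}=\Phi_1(l)^{q-1}$. Then $\|g\|_{\ell^p}=B_I^{q-1}$ and $(Cg)_1\gtrsim\varepsilon B_I^q$, so

$$\frac{\|Cg\|}{\|1_SCg\|_X}\gtrsim\frac{\varepsilon B_I}{2^{J\beta}(\varepsilon^2A_I+4^{-Js})}.\tag{24}$$

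Suppose that $\beta\le s<N$ and $A_I\lesssim4^{-I\tau}$ for some $\tau\le s$. Choose
$$J=\lceil I(N-\tau)/(N-s)\rceil+2,$$
so that $\varepsilon2^{-I\tau}\asymp2^{-Js}$. The right side of (24) is then at least a constant times
$$2^{J(s-\beta)+I\tau}B_I\ge2^{I(s-\beta+\tau)}B_I.$$
By Claim 3.5, for each $t>r_q$ we have $B_I\ge2^{-It}$ for infinitely many $I$. Consequently Claim 3.6 applies whenever

$$s-\beta+\tau>r_q.\tag{25}$$

*Step 3: divergence on Sobolev spaces.* Let $p=2$. For $0<\tau<\min\{s,r_2\}$, (4) and (12) give $A_I\lesssim4^{-I\tau}$. If $s<N$, condition (25) can thus be met whenever
$$\beta<s+\min\{s,r_2\}-r_2=\beta_*.$$
If $s\ge N$, then $\beta_*=N$. Take $I=0$ in (24). The ratio is at least a constant times $2^{J(N-\beta)}$, which is unbounded. This proves (c).

*Step 4: divergence on $\Theta_s$ for $r_1<s<N$.* Let $p=\infty$ and $\beta=s$. For $l\in T_I$, (21) and (9) give
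$$\Phi_j(l)\lesssim\langle2^{I-j}\rangle^{-r_1-\nu},\qquad\sum_{\substack{m\in T_I\\ m\equiv l\bmod2^j}}\Phi_j(m)\lesssim\langle2^{I-j}\rangle^{-r_1+\nu/2}.$$
Since $A_I$ is the largest row sum,
$$A_I\lesssim\sum_j4^{-js}\langle2^{I-j}\rangle^{-2r_1-\nu/2}\lesssim4^{-I\tau}\qquad\text{for }r_1<\tau<\min\{s,r_1+\nu/4\}.$$
So (25) holds. After rescaling, we obtain a truth in $\Theta_s$ with unbounded bias. As (10) is bounded, the prior is not universally minimax.

*Step 5: the case $s\ge N$.* Take $u^0=\langle1\rangle^{-s}(e_1+e_{-1})$, with $D_{\pm1}=t$ and $D_k=T$ at all other frequencies. The vector $z=Ku^0$ satisfies $z=CD(u^0-z)$. Hence
$$\|z\|_{\mathbb H}^2+(Dz,z)=(Du^0,z),$$
and by Cauchy–Schwarz both sides are at most $t\|u^0\|^2$.

The embedding of $\mathbb H$ in $L^2$ is compact. As $T\to\infty$, every limit point of $z$ belongs to $\mathbb H$ and is supported on $\{\pm1\}$. Such a vector $x$ satisfies
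$$\|x\|_{\mathbb H}^2\ge\|x\|^2\sum_{j\ge2}w_j\big(1-\Phi_j(1)^2\big)\gtrsim\|x\|^2\sum_{j\ge2}4^{j(s-N)},$$
because $1-\Phi_j(1)^2\ge|\hat\phi(1+2^{-j})|^2$. So $x=0$, and $z\to0$.

The risk therefore has lower limit at least $\|u^0\|^2$, while the sum in (10) has limit at most $2/t$. Since $t$ is arbitrary, the prior is not universally minimax.

*Step 6: the case $s\le r_1$.* Theorem 3.1(a) covers $s<r_1$. Let $s=r_1$. For $I\ge2$ put
$$g_l=2^{I(s-N)}|l|^N1\{|l|\le2^I\}.$$
For $j\le I$, equations (18) and (20) give
$$\sum_{l\equiv k\bmod2^j}\Phi_j(l)g_l\asymp2^{js}\,|\sin(\pi k/2^j)|^N.$$
For $j>I$ the sum has at most two nonzero terms, so it is $O(2^{js})$. By (21), the calculation (15) now gives $(Cg)_k\lesssim\langle k\rangle^{-s}$, uniformly in $I$.

For $1\le|k|\le2^{I-2}$, keep only the level with $1/4<|k|/2^j\le1/2$. This gives $(Cg)_k\gtrsim\langle k\rangle^{-s}$, again uniformly in $I$.

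Add $e_0$ to $Cg$ and let $I\to\infty$. By Theorem 2.5(iii), the least excessive majorant of $\langle k\rangle^{-s}$ is $O(\langle k\rangle^{-s})$. Since $s<r_2$, Claim 3.2 and (6) give universal minimaxity. $\square$

### 3.3. Boxcar deconvolution

The operators of Claim 3.6 were constructed for the purpose. We finish with a classical one. Let $G$ be averaging over an interval of length $\alpha\in(0,1)$, so that
$$\rho_k=\Big|\frac{\sin\pi k\alpha}{\pi k\alpha}\Big|\qquad(k\ne0).$$
Write $[x]$ for the distance from $x$ to $\mathbb Z$. We assume that $\alpha$ is badly approximable, that is, $[k\alpha]\ge c/k$ for all $k\ge1$. Quadratic irrationals have this property.

By Theorem 3.1(a), the Meyer prior and all sufficiently regular Daubechies priors attain the minimax rate on $\Theta_s$ in this problem. Short wavelets behave differently.

**Theorem 3.7.** *Consider the Daubechies prior of order $N$ with $s>N/2$, and put $\sigma=\min\{s,N\}$. For the boxcar operator of badly approximable width, the posterior diverges on a residual subset of $H^\beta$ whenever*
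$$0\le\beta<\frac{2\sigma-N}{\sigma+2}.$$

*Proof.* We choose a poorly observed frequency $k$ and a well observed alias $l$.

Since $[2x]=2[x]$ when $[x]<1/4$, infinitely many $M=2^j$ satisfy $[M\alpha]\ge1/4$. For such a large $M$, put $k_0=M^{(\sigma+1)/(\sigma+2)}$. Dirichlet's theorem gives $1\le k\le k_0$ with $[k\alpha]\le1/k_0$. Bad approximability forces $k\asymp k_0$. Set
$$l=k+M,\qquad\varepsilon=(k/M)^N,\qquad n=\lceil\delta M^{2s+2}\rceil,$$
where $\delta\in(0,1)$ will be a small constant. For large $M$, with implied constants independent of $\delta$,
$$D_l\asymp\delta M^{2s},\qquad D_i\lesssim\delta M^{2s}\quad(|i|\ge M/2),\qquad D_k\lesssim M^{2s}(k/M)^{2\sigma}.$$

Let $f$ and $f'$ be the class vectors of $V_{j+1}$ for the residues $k$ and $l$. They have disjoint supports, and apart from $k$ both supports lie in $\{|i|\ge M/2\}$. By (18) and (19),
$$f_k\gtrsim1,\qquad f'_l\gtrsim1,\qquad\|f-f_ke_k\|\lesssim\varepsilon,\qquad P_j(l,k)\asymp\varepsilon.$$

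Put $z=Re_l$, which is nonnegative by Theorem 2.5(i). On $V_{j+1}$ the inverse of $C$ is $Q=Q_{j+1}$. So (2) gives

$$(z,(Q+D)x)=x_l\qquad\text{for real sequences }x\in V_{j+1}.\tag{26}$$

Take $x=f'$. The Cauchy–Schwarz inequality for the form $R$ gives
$$1\lesssim(f'_l)^2\le z_l\,((Q+D)f',f')\lesssim M^{2s}z_l.$$

Next take $x=f$, for which $x_l=0$. Expand $Qf$ in class vectors. The coefficient of $f$ is $\Gamma=(Qf,f)$. By (7), every other coefficient is nonpositive, and that of $f'$ is at most $-w_jP_j(l,k)f_kf'_l$. Since $z\ge0$, there is $c>0$ with
$$(z,Qf)\le\Gamma\|z\|-cM^{2s}\varepsilon z_l.$$
Moreover $\|D^{1/2}z\|^2=(RDR)_{ll}\le z_l\lesssim M^{2s}z_l^2$. Hence
$$(z,Df)\le D_k\|z\|+\|D^{1/2}z\|\,\|D^{1/2}(f-f_ke_k)\|\le D_k\|z\|+O(\delta^{1/2}M^{2s}\varepsilon z_l).$$
Fix $\delta$ small enough to absorb the last term. Then (26) yields
$$(\Gamma+D_k)\|z\|\gtrsim M^{2s}\varepsilon z_l\gtrsim\varepsilon.$$

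To bound $\Gamma$, note that $(P_if,f)\ge\Phi_i(k)^2f_k^2$. By (19), $\|f-P_if\|^2\lesssim(k/2^i)^{2\sigma}$ for $i\le j$. Thus (4) gives $\Gamma\lesssim jM^{2s}(k/M)^{2\sigma}$. We conclude that
$$\|K_ne_l\|=D_l\|z\|\gtrsim j^{-1}(M/k)^{2\sigma-N}\asymp j^{-1}M^{(2\sigma-N)/(\sigma+2)}.$$
Since $\|e_l\|_\beta\asymp M^\beta$, the norms $\|K_n\|_{H^\beta\to L^2}$ are unbounded. The Banach–Steinhaus theorem completes the proof. $\square$

We do not claim that the range of $\beta$ in Theorem 3.7 is the largest possible, and Theorem 3.4 makes no assertion at $\beta=\beta_*$.
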